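\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\te}{\widetilde{e}}
\newcommand{\otau}{\overline{\tau}}

\title{A short convergence proof of the corrected semi-proximal ADMM
for multi-block convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
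In this paper we give a short proof of the global convergence theorem of Shen
and Pan for their corrected semi-proximal ADMM (alternating direction method of
multipliers) with $p\ge 3$ blocks and an adaptive step-size. We work in
coordinates in which the multiplier update and the correction step are one and
the same relaxation formula. In these coordinates the monotonicity inequalities
of the $p$ subproblems telescope, and their sum says that the unrelaxed step does
not increase a plain sum of squares. The proof uses no block matrices and does
not split into cases according to the behavior of the step-sizes. It covers all
semi-proximal terms and all parameters allowed in the original theorem, and it
shows that one of the safeguards in the step-size rule can be deleted.
\end{abstract}

\noindent
{\bf Keywords:} multi-block ADMM, Gaussian back substitution, adaptive
step-size, global convergence

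\section{Introduction}

Let $p\ge 3$, and let $\mathbb{X},\mathbb{Z}_1,\ldots,\mathbb{Z}_p$ be finite
dimensional real inner product spaces. Given closed proper convex functions
$\theta_i\!:\mathbb{Z}_i\to(-\infty,+\infty]$, linear operators
$\A_i\!:\mathbb{X}\to\mathbb{Z}_i$ with adjoints $\A_i^*$, and a vector
$c\in\mathbb{X}$, we are concerned with the problem
\begin{equation}\label{prob}
 \min_{z_i\in\mathbb{Z}_i}\Big\{{\textstyle\sum_{i=1}^p}\theta_i(z_i)\ \Big|\
 {\textstyle\sum_{i=1}^p}\A_i^*z_i=c\Big\}.
\end{equation}
A typical instance is the dual of a doubly nonnegative semidefinite program
(SDP). Write $z=(z_1,\ldots,z_p)$ and $F(z):=\sum_{i=1}^p\A_i^*z_i-c$. For
$\sigma>0$, the augmented Lagrangian of \eqref{prob} is
\[
 L_\sigma(z;x):={\textstyle\sum_{i=1}^p}\theta_i(z_i)+\langle x,F(z)\rangle
 +\frac{\sigma}{2}\|F(z)\|^2 .
\]

The ADMM of Glowinski and Marrocco \cite{GM75} and Gabay and Mercier \cite{GM76}
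minimizes $L_\sigma$ over one block at a time and then updates the multiplier
$x$. It was designed for two blocks, and Chen, He, Ye and Yuan \cite{CHYY16}
showed that it can diverge for three. He, Tao and Yuan \cite{HTY12} obtained a
convergent method for every $p$ by following each sweep with a Gaussian back
substitution; a linearized version is given in \cite{HY13}. Shen and Pan
\cite{SP15} confined the back substitution to the middle $p-2$ blocks, allowed
semi-proximal terms in the manner of \cite{FPST13}, and gave the multiplier an
adaptive step-size which may exceed $1$. Their main result
\cite[Theorem 3.1]{SP15} is the global convergence of this method.

\medskip

The proof in \cite{SP15}, which is the only one we know, has three stages. A long
lemma rearranges the cross terms between the blocks. Two triangular block
operators $\mathcal{M}$ and $\mathcal{H}$ are then introduced, and the products
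$\mathcal{M}\mathcal{H}$ and $\mathcal{M}^*\mathcal{H}^{-1}$ are computed.
Finally, two cases are treated according to whether the step-size reaches its
lower bound. For back substitution methods in general, the simplest analysis we
know is the prediction-correction framework of He and Yuan \cite{HY22} (see also
\cite{HTY17,HXY21}). There one writes the sweep as a variational inequality with
a block matrix $Q$, writes the correction with a block matrix $M$, and finds
$H\succ0$ such that $HM=Q$ and $Q^T+Q-M^THM\succ0$. That framework does not
contain the theorem of Shen and Pan: for their method $M$ changes with the
iteration, and the last matrix can be indefinite (see Remark \ref{rem-compare}).

\medskip

We observe that the cross terms and the block matrices can both be avoided. The
$i$th subproblem sees the other blocks only through two vectors, the sum over the
blocks before it and the sum over the blocks after it. Its monotonicity
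inequality can be written in terms of the squared norms of these partial sums,
and these norms cancel between neighboring blocks. What remains is a difference
of two squares in the very coordinate that the back substitution relaxes. This
gives Lemma \ref{lemma}, in which no step-size appears. The multiplier, the
corrected blocks and the uncorrected blocks are then handled by a single
application of one identity.

\medskip

Several ingredients are not ours. The triangular change of variables is implicit
in \cite{HTY12}, in \cite[(3.11)]{SP15} and in \cite[Section 3]{HY22}, and our
potential function is that of \cite{SP15} written as a sum of squares. The
passage from an unrelaxed step to a relaxed one, and the concluding cluster point
argument, are the standard ones for Krasnosel'ski\u{\i}--Mann iterations and
Fej\'er monotone sequences \cite[Chapter 5]{BC17}. An inequality of a similar
shape was obtained by Malitsky and Tam \cite[Lemma 4.3]{MT23}, also by adding
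monotonicity inequalities along a chain, for a different splitting method; the
multi-block ADMMs which come from such splittings are studied in
\cite{MT23,CLL26}. Our contribution is the telescoping derivation for the method
of Shen and Pan, together with a uniform treatment of its step-size rule. The
proof relies on none of these works, and quotes only basic convex analysis from
\cite{Roc70}.

\medskip

Throughout, positive semidefinite operators are understood to be self-adjoint.
For such an operator $\T$, the seminorm $\sqrt{\langle u,\T u\rangle}$ is denoted
by $\|u\|_{\T}$. Note that $\|\T u\|\le\|\T\|^{1/2}\|u\|_{\T}$.

\section{The corrected semi-proximal ADMM}

For $i=1,\ldots,p$, fix a positive semidefinite operator $\T_i$ on $\mathbb{Z}_i$
for which $\E_i:=\A_i\A_i^*+\T_i$ is positive definite. The method generates
predicted points $z^k$, corrected points $\tz^k$ and multipliers $x^k$. We denote
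the displacement of the $i$th block, and the residual just after it has moved, by
\begin{equation}\label{dr}
 d_i^k:=z_i^{k+1}-\tz_i^k,\qquad
 r_i^k:=F(z_1^{k+1},\ldots,z_i^{k+1},\tz_{i+1}^k,\ldots,\tz_p^k),
 \qquad i=1,\ldots,p.
\end{equation}
In this notation, \cite[Algorithm 2.1]{SP15} reads as follows.

\begin{algorithm}\label{alg}({\bf Corrected semi-proximal ADMM})
\begin{description}
\item[(S.0)] Take $\sigma>0$, $\alpha,\otau\in(0,1)$, $\varepsilon\in(0,1/2)$,
 $\tau_0\in(1,2)$, $x^0\in\mathbb{X}$ and
 $\tz^0=z^0\in{\rm dom}\,\theta_1\times\cdots\times{\rm dom}\,\theta_p$.
 Set $k=0$.

\item[(S.1)] ({\bf Prediction}) For $i=1,\ldots,p$ in turn, compute
 \begin{equation}\label{pred}
  z_i^{k+1}=\mathop{\arg\min}_{z_i\in\mathbb{Z}_i}\
  L_\sigma(z_1^{k+1},\ldots,z_{i-1}^{k+1},z_i,\tz_{i+1}^k,\ldots,\tz_p^k;x^k)
  +\frac{\sigma}{2}\|z_i-\tz_i^k\|_{\T_i}^2 .
 \end{equation}
 Put $x^{k+1}=x^k+\tau_k\sigma r_p^k$, where for $k\ge1$
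 \begin{equation}\label{rule}
  \tau_k=\begin{cases}
   \min(1+\delta_k,\tau_{k-1})&{\rm if}\ 1+\delta_k>\otau,\\
   \otau&{\rm otherwise},
  \end{cases}
  \quad
  \delta_k=\frac{\|r_1^k\|^2-\varepsilon\|\A_p^*d_p^k\|^2}{\|r_p^k\|^2}
  -\varepsilon .
 \end{equation}

\item[(S.2)] ({\bf Correction}) Put $\tz_1^{k+1}=z_1^{k+1}$,
 $\tz_p^{k+1}=z_p^{k+1}$ and, for $i=p-1,\ldots,2$,
 \begin{equation}\label{corr}
  \tz_i^{k+1}=\tz_i^k+\alpha d_i^k
  -\E_i^{-1}\A_i{\textstyle\sum_{j>i}}\A_j^*(\tz_j^{k+1}-\tz_j^k).
 \end{equation}

\item[(S.3)] Increase $k$ by one and return to (S.1).
\end{description}
\end{algorithm}

The minimizer in \eqref{pred} exists and is unique because $\E_i$ is positive
definite. When $r_p^k=0$ the quotient $\delta_k$ is undefined. We then allow any
$\tau_k\in[\otau,\tau_{k-1}]$, which covers every value in $[-\infty,+\infty]$
that one might assign to $\delta_k$.

\begin{remark}\label{rem-step}\rm
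With $\eta:=\min(\varepsilon,1-\otau)>0$, the step-sizes satisfy
\begin{equation}\label{step}
 \otau\le\tau_k\le\tau_{k-1}\quad{\rm and}\quad
 \|r_1^k\|^2+(1-\tau_k)\|r_p^k\|^2\ge\eta\|r_p^k\|^2\qquad\forall k\ge1 .
\end{equation}
The first property follows from \eqref{rule} by induction. The second is clear if
$r_p^k=0$ or $\tau_k=\otau$, and otherwise it follows from
$\tau_k-1\le\delta_k\le\|r_1^k\|^2/\|r_p^k\|^2-\varepsilon$. We shall use nothing
else about the step-sizes. In particular, Theorem \ref{main} below remains true
if the term $\varepsilon\|\A_p^*d_p^k\|^2$ is deleted from \eqref{rule}.
\end{remark}

\section{Convergence analysis of Algorithm \ref{alg}}

We call $(z^*,x^*)$ a Karush-Kuhn-Tucker (KKT) pair of \eqref{prob} if
\begin{equation}\label{kkt}
 F(z^*)=0\quad{\rm and}\quad
 -\A_ix^*\in\partial\theta_i(z_i^*)\ \ {\rm for}\ i=1,\ldots,p .
\end{equation}
Such a pair is a saddle point of the Lagrangian, so $z^*$ solves \eqref{prob} and
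$x^*$ solves its dual.

\begin{assumption}\label{assump}
Problem \eqref{prob} has a KKT pair.
\end{assumption}

Shen and Pan assume that \eqref{prob} has an optimal solution, and that it has a
feasible point in the relative interior of
${\rm dom}\,\theta_1\times\cdots\times{\rm dom}\,\theta_p$. These hypotheses
imply Assumption \ref{assump} by the Lagrange multiplier theorem
\cite[Corollaries 28.2.2 and 28.3.1]{Roc70}. We also use that each
$\partial\theta_i$ is monotone and has a closed graph \cite[Section 24]{Roc70},
and that the minimizer in \eqref{pred} satisfies the optimality condition
\begin{equation}\label{opt}
 -\A_i(x^k+\sigma r_i^k)-\sigma\T_id_i^k\in\partial\theta_i(z_i^{k+1}),
 \qquad i=1,\ldots,p .
\end{equation}

Fix any KKT pair $(z^*,x^*)$. For $1\le i\le p$ let
$s_i^k:=\sum_{j>i}\A_j^*(\tz_j^k-z_j^*)$, so that $s_p^k=0$. We describe the
iterates by the coordinates
\begin{equation}\label{coord}
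 u_0^k:=\frac{x^k-x^*}{\sigma},\qquad u_1^k:=\tz_1^k-z_1^*,\qquad
 u_i^k:=\tz_i^k-z_i^*+\E_i^{-1}\A_is_i^k\quad(2\le i\le p),
\end{equation}
which we measure by $|\cdot|_0:=\|\cdot\|$, $|\cdot|_1:=\|\cdot\|_{\T_1}$ and
$|\cdot|_i:=\|\cdot\|_{\E_i}$ $(2\le i\le p)$. Put $d_0^k:=r_p^k$. After the sum
in \eqref{corr} is moved to the left hand side, the multiplier update and Step
(S.2) become
\begin{equation}\label{relax}
 u_i^{k+1}=u_i^k+\lambda_id_i^k\quad(0\le i\le p),\qquad
 (\lambda_0,\lambda_1,\ldots,\lambda_p):=(\tau_k,1,\alpha,\ldots,\alpha,1),
\end{equation}
where only $\lambda_0$ depends on $k$. The following lemma describes the
unrelaxed step, in which every $\lambda_i$ is replaced by $1$.

\begin{lemma}\label{lemma}
Let $\Delta_i^k:=|u_i^k+d_i^k|_i^2-|u_i^k|_i^2$. Then, for every $k\ge0$,
\[
 \sum_{i=0}^p\Delta_i^k+\|r_1^k\|^2+\sum_{i=1}^p\|d_i^k\|_{\T_i}^2\le0 .
\]
\end{lemma}
\begin{proof}
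We omit the index $k$, and write $e_i:=z_i^{k+1}-z_i^*$ and
$\te_i:=\tz_i^k-z_i^*$, so that $e_i=\te_i+d_i$. Set $s_0:=r_1$. Then
\begin{equation}\label{delta}
 \Delta_i=\|\A_i^*e_i+s_i\|^2-\|s_{i-1}\|^2+\|e_i\|_{\T_i}^2-\|\te_i\|_{\T_i}^2,
 \qquad i=1,\ldots,p .
\end{equation}
For $i=1$ this holds because $\A_1^*e_1+s_1=r_1$ and $u_1=\te_1$. For $i\ge2$ we
have $\A_i^*e_i+s_i=s_{i-1}+\A_i^*d_i$ and $\E_iu_i=\A_is_{i-1}+\T_i\te_i$, so
both sides expand to $2\langle\E_iu_i,d_i\rangle+\|d_i\|_{\E_i}^2$.

Let $h_0:=u_0$ and $h_i:=h_{i-1}+\A_i^*e_i$. Since $F(z^*)=0$, we have
$u_0+r_i=h_i+s_i$ for $1\le i\le p$. Hence \eqref{kkt}, \eqref{opt} and the
monotonicity of $\partial\theta_i$ give
\begin{align*}
 0&\ge 2\langle\A_i^*e_i,h_i\rangle+2\langle\A_i^*e_i,s_i\rangle
       +2\langle e_i,\T_id_i\rangle\\
  &=\big(\|h_i\|^2-\|h_{i-1}\|^2\big)+\big(\|\A_i^*e_i+s_i\|^2-\|s_i\|^2\big)
    +\big(\|e_i\|_{\T_i}^2-\|\te_i\|_{\T_i}^2+\|d_i\|_{\T_i}^2\big)\\
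  &=\big(\|h_i\|^2-\|h_{i-1}\|^2\big)+\big(\|s_{i-1}\|^2-\|s_i\|^2\big)
    +\Delta_i+\|d_i\|_{\T_i}^2 .
\end{align*}
In the second line the terms $\pm\|\A_i^*e_i\|^2$ have cancelled, and the third
line is \eqref{delta}. Now sum over $i=1,\ldots,p$. The first parenthesis
telescopes to $\|u_0+r_p\|^2-\|u_0\|^2=\Delta_0$, and the second to
$\|s_0\|^2-\|s_p\|^2=\|r_1\|^2$.
\end{proof}

We can now prove the theorem of Shen and Pan \cite[Theorem 3.1]{SP15}.

\begin{theorem}\label{main}
Let Assumption \ref{assump} hold, and let $\A_i\A_i^*+\T_i$ be positive definite
for $i=1,\ldots,p$. Then the iterates of Algorithm \ref{alg} have the following
properties:
\begin{itemize}
\item[(a)] $\|z_i^{k+1}-\tz_i^k\|\to0$ for $i=2,\ldots,p$, and
 $\|x^{k+1}-x^k\|\to0$.
\item[(b)] $\{z^k\}$ and $\{\tz^k\}$ have a common limit, which solves
 \eqref{prob}, and $\{x^k\}$ has a limit, which solves the dual of \eqref{prob}.
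\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $V_k:=|u_0^k|_0^2+\tau_k\sum_{i=1}^p\lambda_i^{-1}|u_i^k|_i^2$. Expanding
the squares with \eqref{relax}, we get
\[
 |u_i^{k+1}|_i^2-|u_i^k|_i^2
 =\lambda_i\big(\Delta_i^k-(1-\lambda_i)|d_i^k|_i^2\big),\qquad i=0,\ldots,p .
\]
Since $\tau_{k+1}\le\tau_k=\lambda_0$, this identity and Lemma \ref{lemma} yield
\begin{equation}\label{descent}
 V_{k+1}-V_k\le\tau_k\sum_{i=0}^p\big(\Delta_i^k-(1-\lambda_i)|d_i^k|_i^2\big)
 \le-\tau_kR_k,
\end{equation}
where
\[
 R_k:=\Big[\|r_1^k\|^2+(1-\tau_k)\|r_p^k\|^2\Big]
 +(1-\alpha)\sum_{i=2}^{p-1}\|d_i^k\|_{\E_i}^2+\sum_{i=1}^p\|d_i^k\|_{\T_i}^2 .
\]
For $k\ge1$ the bracket is at least $\eta\|r_p^k\|^2$ by \eqref{step}. Thus
$\{V_k\}_{k\ge1}$ is nonincreasing, $\otau\sum_{k\ge1}R_k\le V_1$, and each of
the three nonnegative parts of $R_k$ tends to zero. The bracket gives
$r_p^k\to0$, and then $r_1^k\to0$ because $\{\tau_k\}$ is bounded. The two sums
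give $d_i^k\to0$ for $1<i<p$, and $\|d_i^k\|_{\T_i}\to0$ for $1\le i\le p$. As
$r_i^k-r_{i-1}^k=\A_i^*d_i^k$ for $i\ge2$, it follows that $r_i^k\to0$ for every
$i$, and that
\[
 \|d_p^k\|_{\E_p}^2=\|r_p^k-r_{p-1}^k\|^2+\|d_p^k\|_{\T_p}^2\to0 .
\]
Together with $x^{k+1}-x^k=\tau_k\sigma r_p^k\to0$, this proves part (a).

\medskip\noindent
(b) We first show that, for some constant $C$,
\begin{equation}\label{control}
 \|z^{k+1}-z^*\|+\|x^k-x^*\|\le C\sqrt{V_k}+o(1).
\end{equation}
Since $\tau_k\ge\otau$, the vectors $u_0^k,\T_1u_1^k,u_2^k,\ldots,u_p^k$ are
$O(\sqrt{V_k})$. Reading \eqref{coord} in the order $i=p,\ldots,2$, we see that
the same is true of $\tz_i^k-z_i^*$ for $i\ge2$, and hence of $s_1^k$. By part
(a), this accounts for all of \eqref{control} except the first block. For that
block we use the invertibility of $\E_1$ and
\[
 \E_1(z_1^{k+1}-z_1^*)=\A_1(r_1^k-s_1^k)+\T_1(u_1^k+d_1^k)=O(\sqrt{V_k})+o(1).
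\]

By \eqref{control}, the sequence $\{(z^{k+1},x^k)\}$ is bounded, so it converges
along some subsequence $k\in K$. Let $k\to\infty$ along $K$ in \eqref{opt} and in
$F(z^{k+1})=r_p^k$. Since $r_i^k\to0$ and $\T_id_i^k\to0$, the limit point is a
KKT pair. The pair $(z^*,x^*)$ was arbitrary, so we may now take it to be this
limit point. Along $K$ we then have $x^k\to x^*$,
$\tz_i^k=z_i^{k+1}-d_i^k\to z_i^*$ for $i\ge2$, and
$|u_1^k|_1\le\|z_1^{k+1}-z_1^*\|_{\T_1}+\|d_1^k\|_{\T_1}\to0$. Thus $V_k\to0$
along $K$, and by monotonicity $V_k\to0$ along the whole sequence. Now
\eqref{control} gives $(z^k,x^k)\to(z^*,x^*)$. Finally, $\tz^k\to z^*$ by part
(a) and $\tz_1^k=z_1^k$.
\end{proof}

Since $\A_i\A_i^*$ is positive definite when $\A_i$ is surjective, we also
recover \cite[Corollary 3.1]{SP15}.

\begin{corollary}
If Assumption \ref{assump} holds and every $\A_i$ is surjective, then the
conclusions of Theorem \ref{main} hold with $\T_1=0,\ldots,\T_p=0$.
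\end{corollary}

\begin{remark}\label{rem-compare}\rm
The vectors $u_2^k,\ldots,u_{p-1}^k,\alpha u_p^k$ are the blocks of
$\mathcal{H}(\widetilde{w}^k-w^*)$ in \cite{SP15}, and $V_k$ is the potential
used there when the strong monotonicity operators $\Sigma_i$ are taken to be
zero. Lemma \ref{lemma} and \cite[Lemma 3.1]{SP15} start from the same $p$
monotonicity inequalities. The saving comes from converting each of them into
squares before they are added, so that no cross terms have to be collected and
then factored. The quantity $R_k$, viewed as a quadratic form in
$(r_1^k,d_1^k,\ldots,d_p^k)$, plays the role of the matrix $Q^T+Q-M^THM$ in
\cite{HY22}. If $\T_p=0$ and $d_p^k$ is the only nonzero argument, it equals
$(1-\tau_k)\|\A_p^*d_p^k\|^2$, which is negative for $\tau_k>1$. Property
\eqref{step} makes it nonnegative along the iterates.
\end{remark}

\begin{remark}\rm
The restriction $\alpha<1$ cannot be relaxed to $\alpha\le1$. Let $p=3$, let all
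the spaces be $\mathbb{R}$, and take $\A_i=1$, $\T_i=0$, $c=0$, $\sigma=1$,
$\theta_1=\theta_3=0$ and $\theta_2(t)=|t|$. If $x^k=0$ and $|\tz_2^k|\le1$, then
$z^{k+1}=(-\tz_2^k-\tz_3^k,\,0,\,\tz_2^k+\tz_3^k)$. Hence $x^{k+1}=0$ for any
$\tau_k$, and \eqref{corr} gives $\tz_2^{k+1}=-\alpha\tz_2^k$. Starting from
$z^0=(0,1,0)$ and $x^0=0$, we get $\tz_2^k=(-\alpha)^k$, so both parts of Theorem
\ref{main} fail for $\alpha=1$. In that case the iteration just exchanges $u_2^k$
and $u_3^k$, much as in \cite[Remark 4.4]{MT23}.
\end{remark}

\section{Application to doubly nonnegative SDPs}

We illustrate the coordinates \eqref{coord} on the problem class of
\cite[Section 4]{SP15}. Let $\mathcal{S}_+^n$ be the positive semidefinite cone,
let $\mathcal{K}$ be a polyhedral cone of symmetric matrices with dual cone
$\mathcal{K}^*$, and let $\A_E$ be surjective. The primal and dual problems are
\begin{gather*}
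 \min\big\{\langle C,X\rangle\ \big|\ \A_EX=b_E,\ \A_IX\ge b_I,\
   X\in\mathcal{S}_+^n,\ X-M\in\mathcal{K}\big\},\\
 \max_{y_I\ge0,\ Z\in\mathcal{K}^*,\ y_E,\ S\in\mathcal{S}_+^n}
 \big\{\langle b_I,y_I\rangle+\langle M,Z\rangle+\langle b_E,y_E\rangle\ \big|\
   \A_I^*y_I+Z+\A_E^*y_E+S=C\big\}.
\end{gather*}
After a change of sign, the second problem has the form \eqref{prob} with the
four blocks $(y_I,Z,y_E,S)$ and the multiplier $X$. Take
$\T_1=\varrho\,\mathcal{I}-\A_I\A_I^*$ for a positive
$\varrho\ge\|\A_I\A_I^*\|$, and let $\T_2,\T_3,\T_4$ be zero. All the $\E_i$ are
then positive definite, and
\begin{gather*}
 u_2^k=(\widetilde{Z}^k-Z^*)+\A_E^*(\widetilde{y}_E^k-y_E^*)+(S^k-S^*),\\
 u_3^k=(\widetilde{y}_E^k-y_E^*)+(\A_E\A_E^*)^{-1}\A_E(S^k-S^*),\qquad
 u_4^k=S^k-S^* .
\end{gather*}
Here \eqref{kkt} is the usual KKT system of the two problems. Whenever this
system is solvable, Theorem \ref{main} shows that $\{X^k\}$ converges to a primal
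solution and $\{(y_I^k,Z^k,y_E^k,S^k)\}$ converges to a dual solution.

\section{Conclusions}

We have proved the convergence theorem of Shen and Pan in full from one
telescoping sum. In the coordinates \eqref{coord}, their method is a relaxation,
with weights $(\tau_k,1,\alpha,\ldots,\alpha,1)$, of a step which lowers a sum of
squares by at least $\|r_1^k\|^2$. This also explains the two parameters. The
weight $\alpha<1$ damps the oscillation of the middle blocks. A weight $\tau_k>1$
costs $(\tau_k-1)\|r_p^k\|^2$, and the step-size rule permits it only while the
gain $\|r_1^k\|^2$ exceeds this cost.

\end{document}
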